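\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Ordered selection for nonlinear inverse problems]
{A short proof of an oracle inequality for nonlinear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the oracle inequality of Loubes and Lude\~na for ordered model
selection in nonlinear ill-posed problems. The printed statement is false:
its criterion can select the smallest model regardless of the signal, and no
estimator attains its deviation exponent. We correct these two points and give
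a short self-contained proof, for the same operators, noise and penalties.
The tools are the contraction principle and the inequalities of
Cauchy--Schwarz and Jensen. The corrected exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}

In a statistical inverse problem a signal is seen only through an operator
which smooths it, so that inverting the operator amplifies the noise. Here the
signal $x_0$ belongs to a Hilbert space $X$ and the data are
\begin{equation}\label{model}
y(t_i)=F(x_0)(t_i)+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with $F$ a known nonlinear operator, a fixed design and i.i.d.\ errors. One
way to stabilize the inversion is to solve the equation only after projecting
it on a finite dimensional space $Y_m$. The question is then how to choose $m$
from the data.

For deterministic noise, Kaltenbacher studied this question in \cite{K}. For
the model \eqref{model}, Loubes and Lude\~na proposed in \cite{LL} to minimize
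\begin{equation}\label{old}
\|P_m(y-F(x))\|_n^2+\pen(m)
\end{equation}
over $m$ and over the points $x$ of the $m$-th model, where $P_m$ projects on
$Y_m$. Their main result, Theorem~3.1, states that the squared error is at
most a constant times the best sum of squared bias and variance, plus $u/n$,
outside an event of probability $2\exp(-ku^{1/(2(p+1))})$. Here $p$ is the
degree of ill-posedness. Their argument bounds the selected dimension, then
the prediction error, then the error in $X$. It rests on Bousquet's inequality
\cite{Bo} for suprema of empirical processes and on a Rosenthal inequality. We
know of no other proof in the nonlinear setting. For linear operators and
spectral cut-off, the closest work is that of Jahn \cite{J}, who proves oracle
inequalities for a discrepancy principle checked at all discretization levels.

Our aim is a simple proof of this theorem. It cannot be proved as printed, and
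two corrections are needed.
\begin{itemize}
\item The first term of \eqref{old} typically has minimum zero for every $m$,
since there are as many unknowns as equations. The smallest model is then
selected. Deleting $P_m$ from \eqref{old} does not repair the theorem when $F$
is nonlinear. We keep the models, the penalty and the projected residuals, but
look at the residual on every $Y_j$ with $j\ge m$. This idea comes from
Lepski's method \cite{Le}. We use it on residuals, as Jahn does, and in the
penalized form of Goldenshluger and Lepski \cite{GL}.
\item The exponent $1/(2(p+1))$ must be replaced by $1/(2(2p+1))$, which is the
best possible for any estimator. For Gaussian errors the printed exponent is
valid.
\end{itemize}

The proof needs no empirical process, no expansion of squares and no
prediction bound for the estimator. One contraction handles the nonlinearity.
The selected model is compared either with the oracle model or with its own
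predecessor. The noise enters only through the norms $\|P_j\eps\|_n$, which we
bound by removing one variable at a time.

Section~\ref{sprob} sets out the assumptions. Section~\ref{smain} proves the
theorem, and then justifies the corrections by counterexamples, which the
proof does not use. Section~\ref{sapp} contains the deviation lemma. All
references to \cite{LL} are to the arXiv text. We have not compared it with the
journal version, and we do not discuss its results on non ordered selection or
Tikhonov regularization.

\section{Presentation of the problem}\label{sprob}

\subsection{General assumptions}
We identify a function on the design with the vector of its values. The
observation space is thus $\R^n$ with the norm $\|v\|_n=|v|/\sqrt n$, where
$|\cdot|$ is the Euclidean norm. Let $B$ be the closed ball of radius $\rho$
around an initial guess $x^\star\in X$, and suppose $x_0\in B$. We write
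$a\vee b=\max(a,b)$ and $[a]_+=a\vee0$.

\begin{description}
\item[AN noise] The $\eps_i$ are i.i.d.\ and centered, with variance
$\sigma^2>0$, and $\E|\eps_1|^j\le \sigma^j j!/2$ for all integers $j\ge2$.
\item[AF nonlinearity] There are a bounded linear operator $T$ and a constant
$c<1$ such that, for all $x,x'\in B$,
\[
F(x)-F(x')=TR(x,x')(x-x')
\]
for some linear operator $R(x,x')$ with $\|I-R(x,x')\|\le c$.
\end{description}

\subsection{Approximating subspaces}
Let $Y_1\subset Y_2\subset\cdots$ be subspaces of $\R^n$ with dimensions
$1\le d_1<d_2<\cdots$, indexed by a finite interval $M_n$ of integers. Put
$X_m=T^*Y_m$, and let $P_m$ and $Q_m$ be the orthogonal projections on $Y_m$
and $X_m$. The $m$-th model and its bias are
\[
\mathcal C_m=(x^\star+X_m)\cap B,\qquad b_m=\|(I-Q_m)(x_0-x^\star)\| .
\]
The sets $\mathcal C_m$ are compact and nested, and $b_m$ is nonincreasing.

\begin{description}
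\item[IP ill-posedness] For some $p>0$ and $\gamma_m=d_m^{-p}$, we have
$\|T^*v\|\ge\gamma_m\|v\|_n$ for all $v\in Y_m$.
\item[AS approximation] $\|(I-P_m)T\|\le\sqrt U\,\gamma_m$ for a constant $U$.
\item[AB room in the ball] $\|x_0-x^\star\|+\frac{c}{1-c}\,b_m\le\rho$ for
$m\in M_n$.
\item[AG growth of the dimensions] $d_{m+1}\le\Lambda d_m$ for a constant
$\Lambda\ge1$.
\end{description}

By \textbf{IP}, the operator $P_mT$ maps $X$ onto $Y_m$, its kernel is
$X_m^\perp$, and its nonzero singular values are at least $\gamma_m$. So, with
$^+$ denoting the Moore--Penrose inverse, $A_m=(P_mT)^+P_m$ satisfies
\begin{equation}\label{inverse}
A_mT=Q_m,\qquad P_mTA_m=P_m,\qquad \|A_mv\|\le\|P_mv\|_n/\gamma_m .
\end{equation}

\subsection{Comments on the assumptions}
Conditions \textbf{AN}, \textbf{AF} and \textbf{AS} are those of \cite{LL}, in
the form used in the proof there, and \textbf{IP} follows from formula (2.2)
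there. The other two conditions account for hypotheses which \cite{LL} makes
in the course of the proof.

Condition \textbf{AB} is weaker than the hypothesis
$\|Q_m(x_0-x^\star)\|+\frac{1+c}{1-c}b_m\le\rho$ of \cite[Lemma~3.2]{LL}. It
holds as soon as $\|x_0-x^\star\|\le(1-c)\rho$. If it holds at one index, it
holds at all larger ones, and our proof then gives the theorem with the
infimum taken over those indices.

Condition \textbf{AG} holds, for instance, if $d_m=m$ or $d_m=2^m$. It takes
the place of an index at which the squared prediction bias exactly equals the
penalty. Such an index is used in \cite{LL}, but need not exist. When it does,
\textbf{AG} can be dropped; see Remark~\ref{balance}.

\section{Complexity regularization}\label{smain}

\subsection{Ordered selection}
Let $\pen$ be any nondecreasing function such that
\begin{equation}\label{pen}
\pen(m)\ge K\sigma^2d_m/n\qquad\text{for some }K>1 .
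\end{equation}
This covers the penalties of \cite{LL}, where $K=r(1+L)>2$. For
$x\in\mathcal C_m$ set
\begin{equation}\label{new}
J(m,x)=\max_{j\in M_n,\ j\ge m}\big[\|P_j(y-F(x))\|_n^2-\pen(j)\big]_+
+\pen(m).
\end{equation}
Let $(\hat m,\hat x)$ minimize $J$, with $\hat m$ as small as possible. A
minimizer exists because $F$ is continuous on the compact sets $\mathcal C_m$.

\begin{thm}\label{main}
Under the assumptions of Section~\ref{sprob}, there are positive constants
$C=C(K,c,U,\Lambda,p)$ and $k=k(K,\sigma,c,p)$ such that for every $u>0$, with
probability at least $1-2\exp(-ku^{1/(2(2p+1))})$,
\begin{equation}\label{oracle}
\|\hat x-x_0\|^2\le C\inf_{m\in M_n}
\Big(\|(I-Q_m)(x_0-x^\star)\|^2+\frac{\pen(m)}{\gamma_m^2}\Big)+\frac un .
\end{equation}
\end{thm}

The two terms in the infimum are those in the last display of the proof in
\cite{LL}. The statement there has two misprints: $x_0$ in place of
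$x_0-x^\star$, and a second division of the penalty by $n$.

\begin{proof}
There are three steps.

\smallskip\noindent$\bullet$ \emph{The nonlinearity.}
Part (ii) of the next lemma uses Kaltenbacher's solution of the projected
equation, quoted in \cite[Lemma~3.2]{LL}. We include its construction, because
the same map also gives (i).

\begin{lem}\label{det}
For every $m\in M_n$:
\begin{enumerate}
\item[(i)] each $x\in\mathcal C_m$ satisfies
$(1-c)\|x-x_0\|\le b_m+\|P_m(F(x)-F(x_0))\|_n/\gamma_m$;
\item[(ii)] some $\tilde x_m\in\mathcal C_m$ satisfies
$\|F(\tilde x_m)-F(x_0)\|_n\le\sqrt U\,\frac{1+c}{1-c}\,\gamma_mb_m$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of the lemma]
Let $x_m=x^\star+Q_m(x_0-x^\star)$, so that $\|x_m-x_0\|=b_m$, and let
$\Phi(x)=x-A_m(F(x)-F(x_0))$. For $x,x'\in\mathcal C_m$ we have
$x-x_m=Q_m(x-x_0)$, so \textbf{AF} and \eqref{inverse} give
\begin{align}
\Phi(x)-x_m&=Q_m(I-R(x,x_0))(x-x_0),\label{id1}\\
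\Phi(x)-\Phi(x')&=Q_m(I-R(x,x'))(x-x').\label{id2}
\end{align}
By \eqref{id1}, $\|x-x_0\|\le\|x-\Phi(x)\|+c\|x-x_0\|+b_m$. With
\eqref{inverse}, this proves (i).

Consider the closed ball of $x^\star+X_m$ with center $x_m$ and radius
$cb_m/(1-c)$. It lies in $\mathcal C_m$ by \textbf{AB}, and its points satisfy
$\|x-x_0\|\le b_m/(1-c)$. By \eqref{id1}, $\Phi$ maps this ball into itself,
and by \eqref{id2} it is a contraction. Its fixed point $\tilde x_m$ satisfies
$P_m(F(\tilde x_m)-F(x_0))=0$, by \eqref{inverse}. Hence
\[
F(\tilde x_m)-F(x_0)=(I-P_m)TR(\tilde x_m,x_0)(\tilde x_m-x_0),
\]
and (ii) follows from \textbf{AS}.
\end{proof}

\noindent$\bullet$ \emph{The value of the criterion.}
Let $s>0$, $\tau=K\sigma^2s/n$ and $\theta=K^{-1/4}<1$. By \eqref{pen} and
Lemma~\ref{noise} with $\kappa=K^{1/4}$, the event
\begin{equation}\label{event}
\|P_j\eps\|_n\le\theta\sqrt{\pen(j)\vee\tau}\qquad\text{for all }j\in M_n
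\end{equation}
has probability at least $1-2e^{-k_0\sqrt s}$, where $k_0=k_0(K)$. The rest of
the proof takes place on this event.

Fix $m\in M_n$ and put $a=\frac{\sqrt U(1+c)}{(1-c)(1-\theta)}\,b_m$. For
$j\ge\ell\ge m$, Lemma~\ref{det}(ii) and $b_\ell\le b_m$ give
\[
\|P_j(y-F(\tilde x_\ell))\|_n
\le\theta\sqrt{\pen(j)\vee\tau}+(1-\theta)\gamma_\ell a
\le\sqrt{\pen(j)\vee\tau\vee\gamma_\ell^2a^2}.
\]
Since $\pen(j)\ge\pen(\ell)$, it follows that
\begin{equation}\label{value}
J(\ell,\tilde x_\ell)\le\pen(\ell)\vee\tau\vee\gamma_\ell^2a^2
\qquad\text{for all }\ell\ge m .
\end{equation}

\noindent$\bullet$ \emph{The error.}
Let $q=m\vee\hat m$ and $H=J(\hat m,\hat x)\vee\pen(q)\vee\tau$. The term
$j=q$ in $J(\hat m,\hat x)$ shows that $\|P_q(y-F(\hat x))\|_n^2\le2H$, and
\eqref{event} shows that $\|P_q\eps\|_n^2\le H$. As $\hat x\in\mathcal C_q$,
Lemma~\ref{det}(i) yields
\begin{equation}\label{err}
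(1-c)\|\hat x-x_0\|\le b_m+3\sqrt H/\gamma_q .
\end{equation}
It remains to bound $H/\gamma_q^2$.
\begin{itemize}
\item[--] If $H=\tau$, then $\pen(q)\le\tau$, so $d_q\le s$ and
$H/\gamma_q^2\le\tau s^{2p}$.
\item[--] If $H>\tau$ and $\hat m\le m$, then \eqref{value} with $\ell=m=q$
gives $H/\gamma_q^2\le(\pen(m)/\gamma_m^2)\vee a^2$.
\item[--] If $H>\tau$ and $\hat m>m$, take $\ell=\hat m-1$. Since $\hat m$ is
the smallest minimizer, $H=J(\hat m,\hat x)<J(\ell,\tilde x_\ell)$. But
$H\ge\pen(\ell)\vee\tau$, so \eqref{value} forces $H<\gamma_\ell^2a^2$. By
\textbf{AG}, $H/\gamma_q^2\le\Lambda^{2p}a^2$.
\end{itemize}
Squaring \eqref{err}, we obtain in all cases
\[
(1-c)^2\|\hat x-x_0\|^2\le2b_m^2+18\Big(\Lambda^{2p}a^2
+\frac{\pen(m)}{\gamma_m^2}+\frac{K\sigma^2s^{2p+1}}{n}\Big).
\]
Here $m$ is arbitrary and $a$ is a constant multiple of $b_m$. Choosing $s$
such that $18K\sigma^2s^{2p+1}=(1-c)^2u$ proves the theorem.
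\end{proof}

\begin{rem}\label{balance}
Only the third case uses \textbf{AG}. The proof in \cite{LL} has instead a
penalty $\pen(m)\le K'\sigma^2d_m/n$ and an index $m$ such that
$\gamma_m^2b_m^2=(1-c)^2\pen(m)$. For this $m$, if $H>\tau$, then \eqref{value}
with $\ell=m$ gives $\pen(q)\le H\le C'\pen(m)$, with $C'=C'(K,c,U)$. Thus
$d_q\le C'K'd_m/K$, and $H/\gamma_q^2$ is at most a constant times
$\pen(m)/\gamma_m^2$. By monotonicity of the two terms, this $m$ attains the
infimum in \eqref{oracle} up to a factor $2/(1-c)^2$. So in that situation the
theorem holds without \textbf{AG}.
\end{rem}

\begin{rem}
For Gaussian errors, the Chernoff bound for $\chi^2$ variables allows $s$ in
place of $\sqrt s$ in Lemma~\ref{noise}(ii). The exponent of $u$ then becomes
$1/(2p+1)$, which is better than the printed one. The printed exponent arises
because the last computation of the proof in \cite{LL} treats $\gamma_m^2$,
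rather than $\gamma_m$, as $d_m^{-p}$. Under that convention it coincides with
ours.
\end{rem}

\subsection{Why the corrections are needed}
The examples below have $x^\star=0$. The inequality printed in \cite{LL} then
implies \eqref{oracle}, so they apply to it as well.

\begin{pro}
Fix $p>0$ and $K>1$, and let $\sigma=1$ and $\pen(m)=Kd_m/n$.
\begin{enumerate}
\item[(a)] Theorem~\ref{main} is false for the criterion \eqref{old}, with any
positive exponent of $u$.
\item[(b)] The same holds for the criterion $\|y-F(x)\|_n^2+\pen(m)$.
\item[(c)] No estimator satisfies Theorem~\ref{main} with an exponent
$\alpha>1/(2(2p+1))$.
\end{enumerate}
\end{pro}

\begin{proof}
Let $X=\ell^2$ with basis $(e_j)$, $x^\star=0$ and $\rho=1$. Let
$(Tx)_j=\sqrt n\,w_jx_j$ for $j\le n$, and let $Y_m$ be spanned by the first
$d_m$ coordinate vectors. In (a) and (c), $F=T$, $w_j=j^{-p}$ and $d_m=m$. In
(a) and (b), the errors are independent random signs.

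(a) Take $x_0=e_2/2$. The point $\eps_1e_1/\sqrt n\in\mathcal C_1$ makes the
first term of \eqref{old} vanish, so $\hat m=1$ and the squared error is always
at least $1/4$. For fixed $u$, the right side of \eqref{oracle} is $O(1/n)$.

(b) Fix an integer $N\ge4K+4$ and a smooth $L$-Lipschitz curve
$\phi:\R\to\R^N$, with $L\ge1$, such that $\phi(0)=0$ and
$\phi([0,1])\supset\{-1,1\}^N$. Put $V=4LN^p$. Take $d_m=2m-1$, with
$w_j=j^{-p}$ for odd $j$ and $w_j=Vj^{-p}$ for even $j$. Then \textbf{IP},
\textbf{AS} and \textbf{AG} hold with $U=V^2$ and $\Lambda=3$.

Given an integer $D$, split $\{2,4,\dots,2ND\}$ into blocks $I_i$ of size $N$,
indexed by the $D$ odd integers $i\in(2D,4D)$. Define $F(x)$ by adding
$\phi((Tx)_i)$ to the block $I_i$ of $Tx$, for each $i$. Then $F=T(I+G)$, where
$G$ is smooth with Lipschitz constant at most $LN^p/V=1/4$. So \textbf{AF}
holds with $c=1/4$.

Take $x_0=0$. Then $n$ times the criterion is $|\eps-F(x)|^2+Kd_m$. Choose $x$
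supported on the indices $i$ above, with $(Tx)_i\in[0,1]$ and
$\phi((Tx)_i)=(\eps_j)_{j\in I_i}$. For $n$ large, $x\in\mathcal C_{2D}$, and
its value is at most
\[
n-ND+3D+4KD\le n-D .
\]
On the other hand, if $x\in\mathcal C_m$ and $\|x\|^2\le z/n$, then
$|F(x)|\le2V\sqrt z$ and $F(x)$ has at most $d_m+ND$ nonzero entries. The value
of such an $x$ is at least
\[
n-4V\sqrt{z(d_m+ND)}+Kd_m\ge n-4V\sqrt{zND}-4V^2z/K ,
\]
which exceeds $n-D$ for $D$ large. So for any $z$ there are $D$ and $n$ for
which the squared error always exceeds $z/n$. The right side of
\eqref{oracle} is $(CK+u)/n$.

(c) We use Le Cam's two point argument. Let the errors have density
$e^{-\sqrt2|t|}/\sqrt2$, which satisfies \textbf{AN}. For an integer $d$, put
$u=d^{2p+1}$, $z=CK+1$ and $\delta=2e^{-ku^\alpha}$, and take $n\ge9zu$.
Consider the signals $0$ and $x'=3\sqrt{zu/n}\,e_d$, with laws $\PP_0$ and
$\PP_1$ for the data. For both, the right side of \eqref{oracle} is at most
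$zu/n$. The event $E=\{\|\hat x-x'\|^2\le zu/n\}$ would thus satisfy
$\PP_1(E)\ge1-\delta$ and $\PP_0(E)\le\delta$. The two laws differ by a shift
of $3\sqrt{zd}$ in one coordinate, so
\[
\delta\ge\PP_0(E)\ge e^{-3\sqrt{2zd}}\,\PP_1(E)\ge e^{-3\sqrt{2zd}}(1-\delta).
\]
Letting $d\to\infty$ gives $\alpha(2p+1)\le1/2$.
\end{proof}

\section{Appendix}\label{sapp}

The following lemma replaces Lemmas 5.1--5.3 of \cite{LL}. Related deviation
bounds for projections were obtained by Baraud in \cite{Ba}. Our proof is in
the spirit of Stein's method for concentration, see Chatterjee \cite{Ch}.

\begin{lem}\label{noise}
Assume \textbf{AN}.
\begin{enumerate}
\item[(i)] If $P$ is an orthogonal projection of rank $d$ and
$0<\lambda\le1/8$, then
\[
\E\, e^{\lambda|P\eps|/\sigma}\le e^{\lambda(1+5\lambda)\sqrt d}.
\]
\item[(ii)] For every $\kappa>1$ there is $k_0=k_0(\kappa)>0$ such that, for
all $s>0$,
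\[
\PP\big(|P_j\eps|>\kappa\sigma\sqrt{d_j\vee s}\ \text{ for some }j\in M_n\big)
\le2e^{-k_0\sqrt s}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We may take $\sigma=1$. By \textbf{AN}, all expectations below are finite, and
\[
\E\,\eps_1^4e^{\lambda|\eps_1|}
\le\sum_{j\ge0}\frac{(j+4)!}{2\,j!}\lambda^j=\frac{12}{(1-\lambda)^5}\le25 .
\]

(i) Let $v_1,\dots,v_n$ be the columns of $P$, and let
$S=P\eps=\sum_i\eps_iv_i$. For the Euclidean scalar product,
\[
|v_i|\le1,\qquad \sum_i|v_i|^2=d,\qquad \sum_i\langle S,v_i\rangle^2=|S|^2 .
\]
Put $g=e^{\lambda|S|}$ and $g_i=e^{\lambda|S-\eps_iv_i|}$, and write
\[
\E\,|S|^2g=\sum_i\E\,\eps_i\langle S,v_i\rangle g_i
+\sum_i\E\,\eps_i\langle S,v_i\rangle(g-g_i).
\]
The variable $\eps_i$ is centered and independent of $S-\eps_iv_i$. Hence
$\E g_i\le\E g$ by Jensen's inequality, and the first sum equals
$\sum_i|v_i|^2\,\E g_i\le d\,\E g$. Next, $|e^a-e^b|\le|a-b|e^{a\vee b}$ gives
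\[
|g-g_i|\le\lambda|\eps_i|\,|v_i|\,e^{\lambda|\eps_i|/2}\sqrt{gg_i}.
\]
By Cauchy--Schwarz, the second sum is therefore at most
\[
\lambda\Big(\sum_i\E\,\langle S,v_i\rangle^2g\Big)^{1/2}
\Big(\sum_i|v_i|^2\,\E\,\eps_i^4e^{\lambda|\eps_i|}g_i\Big)^{1/2}
\le5\lambda\,(\E\,|S|^2g)^{1/2}(d\,\E g)^{1/2}.
\]
So $\mu=(\E|S|^2g/\E g)^{1/2}$ satisfies $\mu^2\le d+5\lambda\mu\sqrt d$, which
implies $\mu\le(1+5\lambda)\sqrt d$. Let $\E'$ be the expectation under the
probability with density $g/\E g$. Then $\E'|S|\le\mu$, and Jensen's inequality
gives $1/\E g=\E'e^{-\lambda|S|}\ge e^{-\lambda\mu}$. This proves (i).

(ii) Take $\lambda=\min\{1/8,(\kappa-1)/7\}$. By (i) and Markov's inequality,
the probability is at most
\[
\sum_{j\in M_n}e^{-2\lambda^2\sqrt{d_j\vee s}}
\le e^{-\lambda^2\sqrt s}\sum_{d\ge1}e^{-\lambda^2\sqrt d}
\le2\lambda^{-4}e^{-\lambda^2\sqrt s}.
\]
A probability is at most its $\beta$-th power when $0<\beta\le1$. Taking
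$\beta=1/\log_2(2\lambda^{-4})$ gives the claim with $k_0=\beta\lambda^2$.
\end{proof}

\end{document}
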